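# Dynamical universality in a single-link α-fair dual model of Internet congestion control with heterogeneous communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the α-fair dual congestion control algorithm on one link shared by finitely many users with constant round-trip times. The model is the delayed logistic equation with positive weights, and with one round-trip time it cannot be chaotic. Taking a common scale factor of the delays as the bifurcation parameter, we prove that every smooth one-parameter family of diffeomorphisms of a closed manifold is approximated in $C^r$ by return maps on an attracting invariant manifold. Only the number of users, their weights and their round-trip times are chosen. The equilibrium can at the same time be locally stable with an arbitrarily large delay margin. In particular, chaotic attractors of arbitrarily high dimension, or infinitely many stable limit cycles, can exist far below the first Hopf bifurcation. Finally, we show that two round-trip times already produce a horseshoe. The constructions use long and widely spread delays, oscillations of large amplitude, and narrow parameter intervals.

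## 1. Introduction

In the dual approach to congestion control of Kelly, Maulloo and Tan [1], each link adjusts a price to its excess load, and each user sets its rate from the prices it receives. The fair dual algorithm [2] makes the adjustment proportional to the price. With power-law demand, its equilibrium is the weighted α-fair allocation [3]. Because feedback is delayed, the rates need not converge, and a basic question is what they can do instead. Chaos has been reported in packet simulations of TCP [4] and in discrete-time models of TCP-RED [5]. For the delay differential equations of dual algorithms, the question has mostly been approached through Hopf bifurcation.

For one link and one round-trip time, Raina [6] showed that the bifurcation of the α-fair dual algorithm is supercritical. Ding, Zhu, Luo and Liu [7] took the delay as the parameter and expanded the bifurcating orbit in a Poincaré–Lindstedt series. With α-fair demand this model is Wright's equation, about which much more is now known. The equilibrium attracts all positive solutions up to the Hopf point [8], the slowly oscillating periodic orbit beyond it is unique [9], and a Poincaré–Bendixson theorem excludes chaos [10].

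Less is known for several delays. With two users, Abuthahir and Raina [11] gave evidence that the bifurcation is always supercritical under proportional fairness with equal weights, and found subcritical examples numerically under TCP fairness. For the logistic equation with two delays, Braddock and van den Driessche [12] computed cycles with several loops, and Kiss and Lessard [13] proved that several periodic solutions can coexist. We know of no earlier proof of chaos for this equation with constant delays and constant positive weights. The classical realization theorems for delay equations [14, 15] do not apply, because they choose the nonlinearity, which here is fixed by the algorithm.

In this paper we show that the distribution of the round-trip times alone is enough to approximate arbitrary dynamics. Theorem 3 states that any smooth one-parameter family of diffeomorphisms of a closed manifold occurs, up to an arbitrarily small $C^r$ error, on an attracting invariant manifold as the delays are scaled. The number of users depends on the family and on the error. Either of two further properties can be imposed:

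- almost all traffic has the same round-trip time, so that the model is close in this sense to that of [7] with a long delay; or
- the equilibrium is locally stable, and stays so when all delays are multiplied by any factor up to a prescribed bound.

Thus the distance to the first Hopf point does not limit the complexity of the attractors. Theorem 4 shows that two users suffice for chaos, which is the least possible number. All the examples have long delays and large oscillations.

The idea is as follows. With a long delay, traffic arrives in short bursts separated by long pauses. A small flow with a very long round-trip time returns an echo of an earlier burst. The echo changes the size of the current burst, and hence the length of the next pause. This response turns out to be a difference of two logistic sigmoids, so the pauses obey a recurrence that can be programmed.

The shape of a single burst is classical [16]. Kashchenko [17] studied the control of this relaxation cycle by a further delayed term, and maps for the intervals between pulses under delayed feedback appear in [18]. Encoding many variables in successive time slots of one delay equation is the idea behind [19], where the feedback is modulated in time. Our equation is autonomous and has to supply its own clock. The approximation by sigmoids follows Cybenko's duality argument [20].

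Section 2 introduces the model and analyzes its equilibrium. Section 3 derives the recurrence, with error bounds for its derivatives. Section 4 proves the main theorem. Section 5 treats two users, and Section 6 concludes.

## 2. Local stability analysis

We consider the system

$$\dot p(t)=\kappa p(t)\Big(\sum_i x_i(t-\tau_i)-c\Big),\qquad x_i(t)=\Big(\frac{w_i}{p(t)}\Big)^{1/\alpha}.\tag{1}$$

Here $p>0$ is the price, $c>0$ the capacity, $\kappa>0$ the gain and $\alpha>0$ the fairness parameter. There are finitely many users, and user $i$ has weight $w_i>0$ and round-trip time $\tau_i>0$. Let $p^*$ be the positive equilibrium and $\rho_i=x_i^*/c$ the equilibrium shares. Any positive shares with sum one can be obtained by choosing the weights. Put $\rho=\sum_i\rho_i\delta_{\tau_i}$, and choose the time unit so that $\kappa c/\alpha=1$.

The bifurcation parameter is a factor $\beta>0$ multiplying all round-trip times. After rescaling time by $\beta$, the variable $y=(p^*/p)^{1/\alpha}$ satisfies

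$$\dot y(t)=\beta y(t)\Big(1-\int y(t-s)\,\rho(ds)\Big).\tag{2}$$

If $\rho=\nu/|\nu|$, where $|\nu|$ is the total mass of $\nu$, then $N=\beta y/|\nu|$ satisfies

$$\dot N(t)=N(t)\Big(\beta-\int N(t-s)\,\nu(ds)\Big).\tag{3}$$

Fix an integer $K\ge1$ and a constant $C_0$. For large $\tau$ we use finitely supported measures

$$\nu=\nu_1+\nu_2,\qquad \nu_1=\delta_\tau+\nu_0,\qquad \nu_2=\frac{e^{-2\tau}}{B}\sum_j a_j\,\delta_{k_jT+d_j}.\tag{4}$$

The measure $\nu_0\ge0$ is supported in $[3\tau,\tau^5]$, and $B=|\nu_1|\le\tau^2$. We require $a_j>0$, $k_j\in\{1,\dots,K\}$ and

$$\sum_j a_j\le C_0\tau,\qquad |d_j|\le C_0\tau,\qquad |T-P|\le C_0\tau,\qquad\text{where } P=B(e^\tau+1).\tag{5}$$

Two choices of $\nu_0$ will be used.

*Case (A).* Take $\nu_0=0$. The user with round-trip time $\tau$ has share $1-O(\tau e^{-2\tau})$. The variance of $\rho$ is $O(\tau)$ and its mean is at least $\tau$, so its coefficient of variation tends to zero.

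*Case (B).* Let $S_0$ be a random variable with density $2\tau^{-4}(1-s\tau^{-4})$ on $[0,\tau^4]$. Round $3\tau+S_0$ up to a multiple of $\tau^{-5}$, and let $\nu_0$ be $\tau^2-1$ times the resulting law. Then $B=\tau^2$.

We examine the equilibrium in case (B). The characteristic equation of (2) is

$$\lambda+\beta\hat\rho(\lambda)=0,\qquad \hat\rho(\lambda)=\int e^{-\lambda s}\rho(ds).$$

A root with $\operatorname{Re}\lambda\ge0$ has $|\lambda|\le\beta$. For small $\beta$ this gives $\operatorname{Re}\hat\rho(\lambda)>0$, so there is no such root. Zero is never a root. It remains to exclude roots $i\omega$ with $\omega>0$.

Suppose there is one with $\beta\le\tau/2$. Then $\omega\le\tau/2$, and

$$\hat\rho(i\omega)=\tau^{-2}e^{-i\omega\tau}+(1-\tau^{-2})e^{-3i\omega\tau}\varphi_0(\omega)+O(\tau^{-4}),\tag{6}$$

where $\varphi_0(\omega)=\mathbb E e^{-i\omega S_0}$ satisfies

$$\operatorname{Re}\varphi_0=\frac{2(1-\cos\omega\tau^4)}{(\omega\tau^4)^2}\ge0,\qquad |\varphi_0|\le\frac4{\omega\tau^4}.$$

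If $\omega>1/\tau$, then $\omega=\beta|\hat\rho(i\omega)|\le1/(2\tau)+O(\tau^{-2})$, a contradiction. If $\omega\le1/\tau$, then (6) gives

$$\operatorname{Re}\hat\rho(i\omega)\ge\tau^{-2}\cos1-12\tau^{-3}-O(\tau^{-4})>0,$$

whereas a root requires $\operatorname{Re}\hat\rho(i\omega)=0$. Continuity of the roots and the principle of linearized stability [21] now give the following result.

**Theorem 1.** *In case (B), for all sufficiently large $\tau$ and every $\nu_2$ satisfying (4) and (5), the equilibrium of (2) is locally exponentially stable for all $0<\beta\le\tau/2$.*

## 3. Delay induced bursts

In this section we reduce (3) to a recurrence for the times between bursts. We fix $K$, $C_0$ and integers $q\ge1$ and $m\ge(q+4)(K+1)$. Only derivatives of order at most $q+2$ occur, and all constants $C$ depend only on these fixed numbers. The estimates hold for large $\tau$, uniformly over (4) and (5).

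We write $\tilde O(\varepsilon)$ for a quantity bounded by $\tau^C\varepsilon$. A map depending on $\tau$ is called *tame* if it and its derivatives are $\tilde O(1)$. Set

$$\beta=1+\frac{\mu}{(\tau-1)P}\quad(|\mu|\le2),\qquad L=\tau^3,\qquad t_n=nT-L.$$

We call $[t_n,t_{n+1}]$ the $n$-th window.

Sizes are measured against the $T$-periodic weight

$$W(t)=\exp\big(\tau-\operatorname{dist}(t,T\mathbb Z)/\tau\big).$$

Its integral over a period is at most $2\tau e^\tau$, and a shift by $O(\tau)$ changes it by a bounded factor. Moreover,

$$W\le e^{-\tau^2/3}\ \text{ on }[t_n-2\tau^5,\,t_n+L/2],\qquad \int W(t-s)\,\nu_2(ds)=O(\tau e^{-\tau}/B).\tag{7}$$

Solutions start at time $t_0=-L$ from a history in $X=C([-KT-2L,-L])$, with norm $\|\phi\|=\sup|\phi|/W$. The length $h=KT+L$ of this interval exceeds every delay. It is convenient to allow histories of either sign. If $\phi(-L)>0$, the method of steps gives a positive solution for all $t\ge-L$, which depends smoothly on the data.

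Finally, put

$$\gamma(t)=e^{t-e^t},\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad b_\theta(t)=e^\tau\gamma(t-\theta-\tau).$$

For $\theta=O(\tau)$, the function $b_\theta$ and its derivatives are $O(W)$. Also $b_\theta\le e^{-\tau^2}W$ for $t\le-L/2$ and for $t\ge\theta+3\tau/2$.

**One burst.** Let $\|\phi\|\le C$ and $\phi(-L)=e^{-L-\theta}$, with $\theta=O(\tau)$. Define $V(t)=\int_{-L}^tN$ for $t\ge-L$, and $V=0$ before that time. Integrating (3) gives

$$\log N(t)=t-E(t)-\int V(t-s)\,\nu(ds),\tag{8}$$

where, with $\phi$ extended by zero to the right,

$$E(t)=\theta-(\beta-1)(t+L)+\int_{-L}^t\!\int\phi(u-s)\,\nu(ds)\,du.$$

By (7) and the bound on $\int W$, throughout the window $[-L,T-L]$ we have

$$E'=O(\tau e^{-\tau}/B),\qquad E(t)=\theta-(\beta-1)(t+L)+\tilde O(e^{-\tau}).\tag{9}$$

In particular $|E-\theta|\le1$.

Write $v=e^{t-\theta}$ and $t^*=\theta+\tau/2$. Equation (8) gives $N,V\le3v$. Substituting this bound back into (8), we obtain for $-L\le t\le t^*$

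$$N=v\big(1+\tilde O(e^{-\tau/2})\big),\qquad V=v\big(1+\tilde O(e^{-\tau/2})\big)+O(e^{-\tau^2}).\tag{10}$$

The second formula also holds for $t<-L$.

For $-L\le t\le t^*$, subtract (8) at time $t$ from (8) at time $t+\tau$. This gives the exact identity

$$N(t+\tau)=e^\tau N(t)e^{-V(t)}e^{Q(t)},\tag{11}$$

$$Q(t)=E(t)-E(t+\tau)+V(t-\tau)-\int\big[V(t+\tau-s)-V(t-s)\big]\nu_0(ds).$$

The last integral lies between $0$ and $3\tau^2e^{-2\tau}v$. Hence $Q=\tilde O(e^{-\tau}(1+v))=\tilde O(e^{-\tau/2})$, and

$$\begin{aligned}e^\tau(e^Q-1)&=e^\tau\big(E(t)-E(t+\tau)\big)+v+\tilde O\big(e^{-\tau/2}(1+v)\big),\\ Ne^{-V}&=\gamma(t-\theta)+\tilde O\big(e^{-\tau/2}ve^{-v/3}\big).\end{aligned}\tag{12}$$

By (11), the mass $A=V(t^*+\tau)$ of the burst is

$$A=V(-L+\tau)+e^\tau\big(1-e^{-V(t^*)}\big)+\int_{-L}^{t^*}Ne^{-V}e^\tau(e^Q-1)\,dt.\tag{13}$$

Since $\gamma(t-\theta)\,dt=e^{-v}dv$ and $\int_0^\infty ve^{-v}dv=1$, it follows that

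$$A=e^\tau+1+e^\tau\int_{-L}^{t^*}\gamma(t-\theta)\big(E(t)-E(t+\tau)\big)dt+\tilde O(e^{-\tau/2}).\tag{14}$$

With (9), this gives $BA=T+O(\tau^2)$.

Outside $[-L+\tau,t^*+\tau]$ we have $N\le e^{-\tau^2}W$ on the window. There are three ranges to check.

- For $t\le-L+\tau$, use $N\le3v$.
- For $t^*+\tau\le t\le2\tau^5$, we have $V(t-\tau)\ge e^{\tau/2}/2$. Thus $\log N\le-e^{\tau/2}/3$, while $\log W\ge-2\tau^4$.
- For $2\tau^5\le t\le T-L$, we have $V(t-s)\ge A$ on the support of $\nu_1$. Thus $\log N\le-(T-t)+O(\tau^2)$, while $\log W\ge-(T-t)/\tau$ and $T-t\ge\tau^3$.

Together with (11) and (12), this proves

$$N=b_\theta+\tilde O(e^{-\tau/2})\,W\qquad\text{on }[-L,T-L].\tag{15}$$

**The recurrence.** Define $\theta_n=-L-\log N(t_n)$, so that $\theta_0=\theta$. By (8),

$$\theta_1=E(T-L)-T+\int V(T-L-s)\,\nu(ds).\tag{16}$$

The integral equals $BA+\tilde O(e^{-\tau})$. Insert (9) and (14), and note that $(\beta-1)(Be^\tau\tau-T)=\mu+\tilde O(e^{-\tau})$. We find

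$$\theta_1-\theta_0=P-T+\mu-\sum_ja_je^{-\tau}\int_{-L}^{t^*}\gamma(t-\theta_0)\int_t^{t+\tau}\phi(u-k_jT-d_j)\,du\,dt+\tilde O(e^{-\tau/2}).$$

Put $\eta=e^{-\sqrt\tau}$. Suppose now that the history consists of $K$ bursts, in the sense that

$$\|\phi-S\|=\tilde O(\eta),\qquad S(t)=\sum_{k=1}^Kb_{\theta_{-k}}(t+kT),\qquad\theta_{-k}=O(\tau).\tag{17}$$

Up to $\tilde O(\eta)$, only the burst $k=k_j$ contributes to the $j$-th integral, and the outer integration may be extended to $\mathbb R$. The integral is then evaluated by

$$\int_{\mathbb R}\gamma(t-\theta)\int_{-\infty}^t\gamma(u-\theta')\,du\,dt=\int_0^\infty e^{-v}\big(1-e^{-ve^{\theta-\theta'}}\big)dv=\sigma(\theta-\theta').$$

In particular $\theta_1=O(\tau)$. By (15), the next history $N(T+\cdot)$ again satisfies (17), so the argument can be repeated on the windows $0,\dots,m$.

We conclude that the differences $\theta_{n+1}-\theta_n$ satisfy, with error $\tilde O(\eta)$, the recurrence

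$$\begin{aligned}\xi_n&=P-T+\mu-\sum_ja_j\big[\sigma(\Delta_{n,k_j}-d_j)-\sigma(\Delta_{n,k_j}-d_j-\tau)\big],\\ \Delta_{n,k}&=\xi_{n-1}+\dots+\xi_{n-k}.\end{aligned}\tag{18}$$

Let $R_\mu:(\xi_{n-K},\dots,\xi_{n-1})\mapsto(\xi_{n-K+1},\dots,\xi_n)$ be the map defined by (18). Its derivatives are $O(\tau)$, so the error after $m$ steps is still $\tilde O(\eta)$.

**Derivatives.** Let $\mu,\theta,\phi$ be tame functions of a parameter in a Banach space, and let $D^k$ denote a derivative of order $k$ along unit vectors. The function $E$ is linear in these data. The estimates leading to (9) therefore show that $E$ and $e^\tau E'$ are tame, uniformly on the window.

Put $\Lambda(t)=\tau(1+V(t-\tau))$, which is nondecreasing. We claim that

$$N\Lambda^C=\tilde O(W)\ \text{ for each fixed }C,\qquad |D^k\log N|\le\Lambda^{C}\quad(k\ge1).\tag{19}$$

On $[-L+\tau,t^*+\tau]$ the first bound follows from (11), (12) and $V\le3v$. Elsewhere it follows from $N\le e^{-\tau^2}W$ and $\Lambda\le e^{2\tau}$.

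We prove the second bound by induction on $k$. Let $U(t)=\sup_{[-L,t]}|D^k\log N|$. The induction hypothesis gives $|D^kN|\le N(U+\Lambda^C)$. Differentiating (8), we obtain

$$U(t)\le\tau^C+2\tau^2\int_{[-L,\,t-\tau]}N(U+\Lambda^C)\,du.$$

The mass of $N$ outside $[t^*-\tau,t^*+\tau]$ is $O(e^{-\tau/2})$, so that part of the term containing $U$ is absorbed by the left side. Hence

$$U(t)\le\Lambda(t)^C\Big[1+U\big(\min\{t-\tau,\,t^*+\tau\}\big)\Big],$$

where the last term is absent if $t\le t^*$. Three applications of this inequality prove (19). In particular $|D^kN|\le N\Lambda^C=\tilde O(W)$, so the next history is tame.

The number $\theta_1$ is also tame. To see this, differentiate (16) and (13) while keeping $t^*$ fixed.

- The contributions of $\nu_2$, of the times after $t^*+\tau$, and of the first two terms of (13) are $\tilde O(e^{-\tau})$.
- For $t\le t^*$ we have $\Lambda\le2\tau$. Hence $D^kN$ and $D^kV$ are $\tilde O(v)$, and $e^\tau D^kQ=\tilde O(1+v)$. Every derivative of the integrand in (13) is therefore $\tilde O(v(1+v)^Ce^{-v/2})$, and its integral is $\tilde O(1)$.

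Thus (19) holds on each of the windows $0,\dots,m$, with $V$ and $\Lambda$ formed anew in each.

Time derivatives obey the same bounds. For $t>-L+lh$ and $k+l\ge1$,

$$|\partial_t^lD^k\log N|\le\Lambda^C,\qquad |\partial_t^lD^kN|\le N\Lambda^C=\tilde O(W).\tag{20}$$

We use induction on $l$. By (3), it is enough to bound $\int|\partial_t^lD^kN(t-s)|\,\nu(ds)$ by $\Lambda(t)^C$ for $t>-L+(l+1)h$ in the $n$-th window. By (7), the part due to $\nu_2$ is small. So is the part due to atoms of $\nu_1$ with $t-s\le t_n+1$. For the other atoms, the bound $(\log N)'\le2$ from (8) gives $N(t-s)\le3V(t-s)\le\Lambda(t)$. Also $\Lambda(t-s)\le\Lambda(t)$. This proves (20).

**The return map.** Let

$$\Sigma=\{\phi\in X:\phi(-L)=e^{-L}\},\qquad Z=\{z\in X:z(-L)=0\}.$$

Given $\xi=(\xi_{-K},\dots,\xi_{-1})$, form $S$ as in (17) with $\theta_{-k}=-(\xi_{-1}+\dots+\xi_{-k})$. For $z\in Z$ define $\Psi(\xi,z)\in\Sigma$ by

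$$\Psi(\xi,z)(t)=e^t+(1-e^{t+L})S(t)+\eta z(t).$$

We use maximum norms on $\mathbb R^K$ and on products. On the set $|\mu|\le2$, $|\xi|\le C_0\tau+1$, $\|z\|\le2$, these initial data are tame and satisfy (17), with $\theta_0=0$.

For $0\le n\le m$, $t\ge-L$ and $|t-t_n|\le L/2$, we have

$$\log N(t)=-L-\theta_n+\int_{t_n}^t\Big(\beta-\int N(u-s)\,\nu(ds)\Big)du.\tag{21}$$

By (7), the integrand is $1+\tilde O(e^{-\tau})$. So this interval contains exactly one time $\hat t_n$ with $N(\hat t_n)=e^{-L}$. The crossing is transversal, and $\hat t_n=t_n+\theta_n+\tilde O(e^{-\tau})$. We call $\hat t_n$ the start of the $n$-th burst.

Define the return map $\Pi_\mu$ and the map $F_\mu(\xi,z)=(\xi',z')$ by

$$\xi'=(\hat t_{n+1}-\hat t_n-T)_{m-K\le n<m},\qquad \Pi_\mu\Psi(\xi,z)=N(\hat t_m+L+\cdot)=\Psi(\xi',z').$$

By (18), and by (15) in the last windows,

$$\xi'-R_\mu^m(\xi)=\tilde O(\eta),\qquad \eta z'=\tilde O(e^{-\tau/2}).\tag{22}$$

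By the choice of $m$, the bounds (20) hold up to order $q+2$ for $t\ge t_m-h-L$. Since $\theta_n$ is tame, (7) and the implicit function theorem applied to (21) show that $\hat t_n-t_n$ has $\tilde O(1)$ derivatives up to order $q+1$, for $m-K\le n\le m$. By the chain rule, the same holds for the left sides of (22).

We now interpolate. If $\|f\|\le\varepsilon\le1$ and $\|D^{q+1}f\|\le C'$ on a unit ball, then Taylor's formula on segments of length $\varepsilon^{1/(q+1)}$ gives, at the center,

$$\|D^kf\|\le C(1+C')\,\varepsilon^{1/(q+1)}\qquad(k\le q).$$

Both $\tau^C\eta^{1/(q+1)}$ and $\tau^Ce^{-\tau/(2q+2)}/\eta$ tend to zero. Hence $\xi'-R_\mu^m(\xi)$ and $z'$ tend to zero in $C^q$ on the smaller set stated below.

Finally, $\hat t_{m-k}$ is the only crossing of the level $e^{-L}$ within $L/4$ of $\hat t_m-kT$, and it is transversal. So $\xi'$, and then $z'$, can be read off from the final history. The same holds for their first variations. We have proved the following reduction.

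**Theorem 2.** *Fix $K$, $C_0$, $q\ge1$ and $m\ge(q+4)(K+1)$. For large $\tau$ and $\nu$ as in (4) and (5), we have $\Pi_\mu\circ\Psi=\Psi\circ F_\mu$ on the set $|\mu|\le1$, $|\xi|\le C_0\tau$, $\|z\|\le1$. On this set, uniformly in $\nu$:*

1. *$F_\mu(\xi,z)-(R_\mu^m(\xi),0)\to0$ in $C^q$, jointly in $(\mu,\xi,z)$, as $\tau\to\infty$.*
2. *For $0\le n<m$, $\hat t_{n+1}-\hat t_n=T+\xi_n+o(1)$, where $\xi_n$ is given by (18).*
3. *The value and the differential of $F_\mu$ are determined by those of $\Pi_\mu\circ\Psi$.*

## 4. Realization and stability of prescribed dynamics

Let $M\subset\mathbb R^d$ be a smooth closed manifold, and let $\Phi_\mu$, $|\mu|\le1$, be a smooth family of diffeomorphisms of $M$. Fix $r\ge1$ and put $q=r+1$. In this section we choose $\nu_2$ so that (18) computes $\Phi_\mu$, and then construct an attracting invariant manifold of (3).

Let $\pi$ be a smooth retraction of a neighborhood of $M$ onto $M$. Choose a polynomial map $\hat\Phi(\mu,x)$ that approximates $\Phi_\mu(\pi x)$ in $C^q$, for $|\mu|\le1$ and $x$ in a fixed compact neighborhood of $M$.

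**A periodic program.** We first allow the rule to depend on the step:

$$\zeta_n=\mu+\sum_{k=1}^Kh_{n,k}(\zeta_{n-1}+\dots+\zeta_{n-k}),\qquad0\le n<m.\tag{23}$$

The $h_{n,k}$ are polynomials independent of $\mu$. A step with all $h_{n,k}=0$ writes the value $\mu$. Each of the last $K$ terms is a linear combination of the partial sums in (23). Hence, while $\mu$ is stored among these terms, a step can subtract it and write any affine combination of them, or the square of the last term. Products are obtained from $4ab=(a+b)^2-(a-b)^2$.

It follows that a finite run of steps, starting with one that writes $\mu$, reads the last $d$ initial terms $x$ and ends by writing the $d$ components of $\hat\Phi(\mu,x)$. Take $K$ to be a multiple of $d+1$ exceeding $d$ plus the length of this run. Append blocks of $d+1$ steps, each of which writes $\mu$ and copies the $d$ outputs, until the total length $m$ is at least $(q+4)(K+1)$.

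The $m$ steps then send the initial terms $\zeta\in\mathbb R^K$ to the final $K$ terms

$$\mathcal E\big(\mu,\hat\Phi(\mu,\ell\zeta)\big),\qquad\mathcal E(\mu,x)=(\mu,x,\dots,\mu,x),\tag{24}$$

where $\ell$ selects the last $d$ coordinates. The linear maps $\mathcal E$ and $\ell$ have norm one, whatever the value of $K$.

**Removing the clock.** Let $\mathcal Q$ be a closed cube containing the unit neighborhood of $\mathcal E([-1,1]\times M)$. Let $C_1$ bound all sums of at most $K$ consecutive terms among $\zeta_{-K},\dots,\zeta_{m-1}$, for $\zeta\in\mathcal Q$ and $|\mu|\le1$.

Choose an $m$-periodic sequence $\bar\theta_n$ whose $m$ values are rationally independent. For each $k\le K<m$, the $m$ numbers $\bar\theta_n-\bar\theta_{n-k}$ are distinct. After multiplying the sequence by a large constant, they are more than $2C_1+2$ apart. Put $\bar\xi_n=\bar\theta_{n+1}-\bar\theta_n$. We can then choose smooth functions $H_k$ with

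$$H_k(\bar\theta_n-\bar\theta_{n-k}+s)=h_{n,k}(s)+\bar\xi_n/K\qquad(|s|\le C_1+1,\ 0\le n<m).$$

The substitution $\xi_n=\bar\xi_n+\zeta_n$ turns (23) into the autonomous recurrence

$$\xi_n=\mu+\sum_{k=1}^KH_k(\Delta_{n,k}).\tag{25}$$

In other words, the coarse lengths of the recent pauses identify the step to be performed.

**Choosing the users.** The translates of $\sigma$ span a dense subspace of $C^q$ on any compact interval. Indeed, a functional annihilating them is a compactly supported distribution whose convolution with $\sigma'$ vanishes. Its Fourier transform is entire, and it vanishes near zero because $\int\sigma'=1$. So the functional is zero.

Approximate each $H_k$ in $C^q$, on an interval containing all the arguments above, by a finite sum

$$\sum_{j:\,k_j=k}c_j\,\sigma(\cdot-d_j'),\qquad c_j\ne0.$$

In (4) choose

$$a_j=|c_j|,\qquad d_j=\begin{cases}d_j',&c_j<0,\\ d_j'-\tau,&c_j>0,\end{cases}\qquad T=P-\sum_{c_j>0}c_j.$$

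Conditions (5) hold with $C_0=2$ for large $\tau$. As $\tau\to\infty$, the right side of (18) converges in $C^q$ on compact sets to $\mu+\sum_jc_j\sigma(\Delta_{n,k_j}-d_j')$. This holds in both cases (A) and (B).

Write $\bar\xi=(\bar\xi_{-K},\dots,\bar\xi_{-1})$. By (24), (25) and Theorem 2, we can make

$$F_\mu(\bar\xi+\zeta,z)-\big(\bar\xi+\mathcal E(\mu,\hat\Phi(\mu,\ell\zeta)),\,0\big)\tag{26}$$

as small as we wish in $C^q$, for $|\mu|\le1$, $\zeta\in\mathcal Q$ and $\|z\|\le1$.

**The invariant manifold.** Let $Y=\mathbb R^K\times Z$ and let $\varepsilon_0>0$ be small. For $x\in M$ and $y=(u,z)$ in the unit ball of $Y$, put

$$\chi_\mu(x,y)=\big(\bar\xi+\mathcal E(\mu,x)+\varepsilon_0u,\ z\big).$$

With $(\xi',z')=F_\mu\chi_\mu(x,y)$, define

$$f(\mu,x,y)=\pi\ell(\xi'-\bar\xi),\qquad g(\mu,x,y)=\big(\varepsilon_0^{-1}(\xi'-\bar\xi-\mathcal E(\mu,f)),\ z'\big).$$

Then $F_\mu\circ\chi_\mu=\chi_\mu\circ(f,g)$. If all the approximations were exact, we would have $f=\Phi_\mu\pi(x+\varepsilon_0\ell u)$ and $g=0$.

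Given $\varepsilon_1>0$, choose in turn $\varepsilon_0$, the polynomial $\hat\Phi$, the sums of sigmoids, and $\tau$. By (26), this can be done so that $(f,g)$ is within $\varepsilon_1$ of $(\Phi_\mu(x),0)$ in $C^q$.

We apply the usual graph transform [22]. In this step the constants depend only on $M$, $\Phi$ and $q$. Let $\psi:[-1,1]\times M\to Y$ have $C^q$ norm at most one. The map

$$f_\psi(\mu,x)=\big(\mu,f(\mu,x,\psi(\mu,x))\big)$$

is $O(\varepsilon_1)$-close to $(\mu,\Phi_\mu(x))$ in $C^q$, so it is a diffeomorphism. The image of the graph of $\psi$ is the graph of $\mathcal G\psi=g(\cdot,\psi(\cdot))\circ f_\psi^{-1}$, whose $C^q$ norm is $O(\varepsilon_1)$. The derivatives of $f$ and $g$ in $y$ are $O(\varepsilon_1)$. Therefore $(x',y')=(f,g)(\mu,x,y)$ satisfies

$$\|y'-\mathcal G\psi(\mu,x')\|\le C\varepsilon_1\|y-\psi(\mu,x)\|.\tag{27}$$

For small $\varepsilon_1$, this shows that $\mathcal G$ is a contraction in the supremum norm. Its iterates are bounded in $C^{r+1}$, so by interpolation they converge in $C^r$ to a fixed point $\psi$. Define

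$$\tilde\Phi_\mu(x)=f(\mu,x,\psi(\mu,x)),\qquad J_\mu(x)=\Psi\chi_\mu(x,\psi(\mu,x)).$$

Then $\Pi_\mu\circ J_\mu=J_\mu\circ\tilde\Phi_\mu$, and $\tilde\Phi$ is $O(\varepsilon_1)$-close to $\Phi$ in $C^r$. By part 3 of Theorem 2, the value and differential of $J_\mu\circ\tilde\Phi_\mu$ determine those of the diffeomorphism $\tilde\Phi_\mu$. Hence $J_\mu$ is an embedding. Its image consists of positive histories, because it lies in the image of $\Pi_\mu$.

The set $\Psi\chi_\mu(M\times\{\|y\|<1\})$ is open in $\Sigma$ and is mapped into itself by $\Pi_\mu$. By (27), its iterates approach $J_\mu(M)$ uniformly and exponentially. The crossings of $\Sigma$ are transversal, so the solutions through $J_\mu(M)$ form an asymptotically stable compact invariant set of (3).

It remains to check that $\Pi_\mu$ is the first return to $J_\mu(M)$. Suppose a return occurs at a time $t\in(-L,\hat t_m)$. By (15), $N(t+L+\tau)\sim e^{\tau-1}$. Since $N=O(W)$, the time $t$ is within $O(\tau)$ of some $t_n$. Thus $t=\hat t_n$ with $0<n<m$. By part 2 of Theorem 2, the number $\hat t_{n+1}-\hat t_n-T$ is then within $C_1+1$ of both $\bar\xi_n$ and $\bar\xi_0$. This contradicts their separation.

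Returning to (1), and using Theorem 1 in case (B), we obtain the main result.

**Theorem 3.** *Fix $\alpha,\kappa,c>0$. Let $\Phi_\mu$, $|\mu|\le1$, be a smooth family of diffeomorphisms of a smooth closed manifold $M$, let $r\ge1$ be an integer, and let $0<\varepsilon<1$. There are finitely many users, with weights $w_i$ and round-trip times $\tau_i$, and an increasing affine function $\beta(\mu)$ with $|\beta(\mu)-1|<\varepsilon$, such that system (1) with round-trip times $\beta(\mu)\tau_i$ has the following properties for $|\mu|\le1$.*

1. *It has an asymptotically stable compact invariant set with a cross-section that is a $C^r$ embedded copy of $M$.*
2. *The first return map $\tilde\Phi_\mu$ to this cross-section is a diffeomorphism, and $\tilde\Phi$ is within $\varepsilon$ of $\Phi$ in $C^r([-1,1]\times M)$.*

*In addition, either one of the following may be prescribed.*

*(A) One user has equilibrium share greater than $1-\varepsilon$, and the share-weighted distribution of round-trip times has coefficient of variation less than $\varepsilon$.*

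*(B) With round-trip times $\beta\tau_i$, the equilibrium is locally exponentially stable for every $0<\beta\le2/\varepsilon$.*

An attractor of $\tilde\Phi_\mu$ gives an attractor of the full system. Indeed, by (27), a thin tube around the graph over a trapping neighborhood is mapped into itself, and its orbits converge to the graph.

Two classical facts can now be used. First, a hyperbolic attractor persists, up to topological conjugacy, under $C^1$-small perturbations [22]. Hyperbolic automorphisms of tori give examples in every dimension at least two.

Second, suppose a $C^3$ family of surface diffeomorphisms unfolds, with nonzero speed, a quadratic homoclinic tangency of an area-contracting saddle. Then some parameter interval contains a residual set of values with infinitely many sinks [23, 24]. Such families exist on the sphere, and the hypothesis persists under $C^4$-small perturbations of the family.

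**Corollary.** *Under either (A) or (B), each of the following occurs in (1) for a suitable finite set of users.*

1. *Throughout an interval of $\beta$, there is an attractor whose return map is topologically conjugate to any prescribed hyperbolic attractor of a smooth diffeomorphism of a closed manifold.*
2. *For a residual set of $\beta$ in an interval, there are infinitely many asymptotically stable periodic orbits.*

## 5. An example with two delays

Take proportional fairness, $\alpha=1$, with $\kappa=c=1$ and two users:

$$\dot p(t)=p(t)\left(\frac1{p(t-\tau)}+\frac{8\tau e^{-2\tau}}{p(t-T)}-1\right),\qquad T=e^\tau-4\tau.\tag{28}$$

Then $N=1/p$ satisfies (3) with $\beta=1$. Theorem 2 applies with $K=q=1$, $C_0=8$, $m=10$ and $\mu=0$. The recurrence (18) is the scalar map

$$R(\xi)=1+4\tau-8\tau\big[\sigma(\xi)-\sigma(\xi-\tau)\big].$$

Let $I_0=[-1,1]$ and $I_1=[\tau-1,\tau+1]$. Up to errors $\tilde O(e^{-\tau})$ in $C^1$,

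$$R(\xi)=1-4\tau\tanh\frac\xi2\ \text{ on }I_0,\qquad R(\xi)=1+4\tau\tanh\frac{\xi-\tau}2\ \text{ on }I_1.$$

We have $4\tanh\frac12>1.8$ and $2\cosh^{-2}\frac12>1.5$. So, for large $\tau$, $R$ maps each interval monotonically over $[-2,\tau+2]$, with $|R'|\ge\tau$.

For a word $\omega\in\{0,1\}^{10}$, let $I_\omega$ be the set of $\xi$ with $R^i\xi\in I_{\omega_i}$ for $0\le i<10$ and $R^{10}\xi\in[-2,\tau+2]$. These sets are disjoint closed intervals. The map $R^{10}$ sends each of them onto $[-2,\tau+2]$, with slope at least $\tau^{10}$ in absolute value.

Write $F_0=(F^{(1)},F^{(2)})$. By Theorem 2, for $\|z\|\le1$ the map $F^{(1)}(\cdot,z)$ has inverse branches

$$\psi_\omega(\cdot,z):[-1,\tau+1]\to I_\omega.$$

For large $\tau$, both $\psi_\omega$ and $F^{(2)}$ have Lipschitz constant at most $1/2$, and $\|F^{(2)}\|\le1$.

Given a sequence of words $(\omega^n)_{n\in\mathbb Z}$, consider the map

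$$(\xi^n,z^n)_n\longmapsto\big(\psi_{\omega^n}(\xi^{n+1},z^n),\ F^{(2)}(\xi^{n-1},z^{n-1})\big)_n.$$

It is a contraction of $\prod_n\big(I_{\omega^n}\times\{\|z\|\le1\}\big)$ in the supremum metric. Its fixed point is the unique orbit of $F_0$ in this set. If two sequences agree for $|n|\le l$, their points $(\xi^0,z^0)$ differ by $O(\tau2^{-l})$, so the coding is continuous. It is injective because the intervals $I_\omega$ are disjoint. By part 3 of Theorem 2, $\Psi$ is injective on the resulting invariant set. Part 2 gives the times between the bursts. This proves the last result.

**Theorem 4.** *For every sufficiently large $\tau$, a return map of (28) has a compact invariant set on which it is topologically conjugate to the full shift on $2^{10}$ symbols. For every sequence $(e_n)\in\{0,1\}^{\mathbb Z}$, equation (28) has a solution on $\mathbb R$, bounded away from zero and infinity, whose bursts start at times $\hat t_n$ with*

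$$|\hat t_{n+1}-\hat t_n-T-e_n\tau|<2\qquad\text{for all }n.$$

## 6. Conclusions

On a single link, the α-fair dual algorithm cannot be chaotic with one round-trip time. We have shown that it can be chaotic with two, and that with finitely many it approximates every smooth one-parameter family of diffeomorphisms of a closed manifold. The last statement remains true when the equilibrium is required to have an arbitrarily large delay margin. Locating the Hopf point therefore gives no bound on the complexity of the global dynamics.

The examples are mathematical ones. The longest round-trip time is exponential in $\tau$, the peak rate is of order $e^\tau c$, and the interval of $\beta$ has length of order $1/(\tau P)$. We have not computed how large $\tau$ must be. The model has no queues or peak-rate limits, and the distributions in case (B) do not satisfy the sufficient condition on the mean round-trip time in [2]. It remains open how much of this behavior survives when the ratio of the round-trip times is bounded.
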